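# Local-EM and the EMS Iterates: A Short Coupling Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Stafford and Brown (2011) showed that, in the locally constant case, each EMS iterate converges in $\mathcal L^1$ to the corresponding local-EM iterate as the cells of the partition shrink. The data, bandwidth and iteration number are fixed, and the smoothed offset is bounded away from zero. We give a shorter proof under these assumptions. Averaging over a cell moves probability by at most the diameter of the cell, and a kernel smoother hardly notices such a move. This reduces the theorem to one recursive inequality.

The proof applies to any non-negative integrable kernel for which the local-EM iterates are defined. The same inequality gives uniform convergence for continuous kernels of compact support, and an explicit error bound when the censoring regions are unions of cells. The theorem also asserts that the iterates are strictly positive. We prove this under a condition on the reach of the kernel, and show that the condition is necessary.

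**Keywords:** coupling; discretization error; EMS algorithm; interval and area censoring; local likelihood

## 1 Introduction

This paper concerns two algorithms for estimating a density or an intensity from events that are known only to lie in given intervals or regions. Local-EM updates a function, while EMS updates a vector of cell totals. Our aim is to explain, as simply as possible, why the two agree in the limit of small cells.

Both algorithms have a history. Silverman et al. (1990) obtained EMS by smoothing after each EM step. Local-EM algorithms for interval censored data appear in Betensky et al. (1999) and Braun et al. (2005). Fan et al. (2011) recognized EMS as a discretization of local-EM, and their Theorem 3.1 states that the iterates converge as the partition is refined.[^1] We know of no other proof of that theorem. Crucinio et al. (2020) quote it and go on to study a particle approximation, under a positivity assumption on the observation density that excludes censoring indicators.

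The proof of Fan et al. (2011) shows that the piecewise constant version of an iterate is close to the limiting iterate. It quotes an approximation theorem for integrable functions and a bound on a linear functional from Royden (1988). It then estimates double integrals, once for the first iteration and again for the later ones. Uniform convergence is obtained separately from the Ascoli–Arzelà theorem.

Here we keep their induction on the iteration number, but never show that an iterate is close to its piecewise constant version. We use only the fact that the two give the same mass to each cell. Densities with equal cell probabilities can be coupled so that both draws fall in the same cell, and so their smoothed versions are close. The coupling bound is a standard device: Nguyen (2013, Lemma 1) gives a general form for discrete mixtures. That binning has little effect on a kernel estimate is also well known (Scott and Sheather, 1985). Our contribution is the use of these ideas for this theorem.

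This route has two benefits. First, it is short. The two quoted lemmas, the separate first iteration and the compactness argument are replaced by a three-line coupling. Secondly, the coupling bound does not depend on the iterate, so that it yields a rate when the regions are unions of cells.

The paper is arranged as follows. Notation is collected in §2. In §3 we describe the two iterations, prove the theorem, and deduce uniform convergence and the rate. The examples of §4 concern positivity and pixel maps, and §5 closes with a discussion. The appendix deals with two side issues that do not arise when the regions are unions of cells and the iterates are positive.

[^1]: Theorem and equation numbers refer to the manuscript version of that paper, which is the version we have examined.

## 2 Some preliminary details

### 2.1 Data and kernel

Let $\mathcal M\subset\mathbb R^d$ be measurable with finite volume $|\mathcal M|$, and write $\|f\|_1=\int_{\mathcal M}|f|$. The data are measurable regions $S_1,\dots,S_n\subseteq\mathcal M$ of positive volume, possibly overlapping, with counts $N_i>0$. We use one index for the regions of all subjects or maps, and omit regions with no events because they contribute nothing to the sums below. Put $N=\sum_iN_i$.

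The kernel $K_h$ is a fixed probability density on $\mathbb R^d$, and we write

$$
\mathcal Kf(x)=\int_{\mathcal M}K_h(u-x)f(u)\,\mathrm du .
$$

Let $\mathcal O$ be the total offset and $\Psi=\mathcal K\mathcal O$. As in the proof of Fan et al. (2011), we assume throughout that $0<c\le\Psi(x)<\infty$ on $\mathcal M$.

For $f\ge0$ with $0<\int f<\infty$, let $\langle f\rangle=f/\int f$ be the corresponding density. Then

$$
\|\mathcal K\langle f\rangle-\mathcal K\langle g\rangle\|_1\le\|\langle f\rangle-\langle g\rangle\|_1\le\frac{2\|f-g\|_1}{\int g}. \tag{1}
$$

The first inequality follows from Tonelli's theorem. The second follows from the identity $(\langle f\rangle-\langle g\rangle)\int g=(f-g)-\langle f\rangle\int(f-g)$.

We also use the continuity of translation:

$$
\omega(\delta):=\sup_{|t|\le\delta}\int_{\mathbb R^d}|K_h(z+t)-K_h(z)|\,\mathrm dz\longrightarrow0\quad\text{as }\delta\to0. \tag{2}
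$$

For a continuous function of compact support this follows from uniform continuity. Any kernel is within $\varepsilon$ of such a function in $\mathcal L^1(\mathbb R^d)$, and the substitution changes $\omega$ by at most $2\varepsilon$.

### 2.2 Partitions

For each $J$ let $\mathcal Q_J$ partition $\mathcal M$, up to a null set, into measurable cells of positive volume and diameter at most $\delta_J$, where $\delta_J\to0$. The square grids of Fan et al. (2011) are a special case. A bar denotes averaging over the cells of $\mathcal Q_J$:

$$
\bar f(x)=|Q|^{-1}\int_Qf\qquad\text{for }x\in Q\in\mathcal Q_J .
$$

In particular $\bar 1_S$ is the proportion of each cell that lies in $S$. For a region $S$ and a fixed integrable $\lambda\ge0$,

$$
\int_{\mathcal M}|\bar1_S-1_S|\,\lambda\longrightarrow0\quad\text{as }J\to\infty. \tag{3}
$$

If $S$ is a union of cells, the integral is zero. This is the case treated in the original proof, which uses $\int_S\bar\lambda=\int_S\lambda$. If $S$ cuts through cells but has a boundary of volume zero, the integrand eventually vanishes at almost every point, and dominated convergence applies. Arbitrary measurable regions are covered in §A.1.

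## 3 From EMS to local-EM

### 3.1 The two iterations

The locally constant local-EM update is

$$
Tf=\frac1\Psi\sum_{i=1}^nN_i\,\mathcal K\langle1_{S_i}f\rangle. \tag{4}
$$

It is defined for every integrable $f\ge0$ that has a positive integral over each $S_i$, and it satisfies $\|Tf\|_1\le N/c$. If the kernel is unbounded, $Tf$ may be infinite on a null set.

From a common initial value $\hat\lambda^0_\infty=\hat\lambda_J^0=\hat\lambda^0$, the local-EM and EMS iterates are

$$
\hat\lambda_\infty^{r+1}=T\hat\lambda_\infty^r,\qquad\hat\lambda_J^{r+1}=T\bar\lambda_J^r,
$$

where $\bar\lambda_J^r$ is the cell average of $\hat\lambda_J^r$. These are the iterations compared by Fan et al. (2011). The first is their equation (3), and the second becomes their equation (9) when the regions are unions of cells.

### 3.2 Convergence of the EMS iterates

**Theorem 3.1.** *Assume the setting of §2. Let $\mathcal F_1$ be the class of integrable functions that are positive at every point of $\mathcal M$, and let $\hat\lambda^0\in\mathcal F_1$. For each $r=1,2,\dots$ the following hold.*

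**A.** *If $\hat\lambda_\infty^r$ is defined, then so is $\hat\lambda_J^r$ for all large $J$, and $\|\hat\lambda_J^r-\hat\lambda_\infty^r\|_1\to0$ as $J\to\infty$.*

**B.** *The iterates $\hat\lambda_\infty^r$ and $\hat\lambda_J^r$ are defined and belong to $\mathcal F_1$, for every $J$, provided that*

$$
\int_{S_1\cup\dots\cup S_n}K_h(u-x)\,\mathrm du>0\quad\text{for all }x\in\mathcal M. \tag{5}
$$

*If (5) fails, neither iterate belongs to $\mathcal F_1$.*

Fan et al. (2011) ask for a "positive" kernel of compact support and do not state (5). If positive means that $K_h(u-x)>0$ for all $u,x\in\mathcal M$, then (5) is automatic. Under a weaker reading, (5) must be added to their part B, as §4.1 shows. Part A does not need it. The existence of the iterates, which they take for granted, is guaranteed as soon as $K_h$ is positive near the origin (§A.2).

The proof rests on the following lemma.

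**Lemma 3.1.** *If two probability densities $p$ and $q$ on $\mathcal M$ give the same probability to each cell of $\mathcal Q_J$, then $\|\mathcal Kp-\mathcal Kq\|_1\le\omega(\delta_J)$.*

**Proof:** Draw a cell according to these probabilities, and then draw $X$ from $p$ and $Y$ from $q$, each conditioned on that cell. Then $X$ has density $p$, $Y$ has density $q$, and $|X-Y|\le\delta_J$. Hence

$$
\|\mathcal Kp-\mathcal Kq\|_1=\int_{\mathcal M}\big|\mathrm E[K_h(X-x)-K_h(Y-x)]\big|\,\mathrm dx\le\mathrm E\int_{\mathbb R^d}|K_h(X-x)-K_h(Y-x)|\,\mathrm dx\le\omega(\delta_J).\qquad\square
$$

**Proof of Theorem 3.1:** *Part A.* Put $e_r=\|\hat\lambda_J^r-\hat\lambda_\infty^r\|_1$, so that $e_0=0$. Suppose that $e_r\to0$ and that $\hat\lambda_\infty^{r+1}$ is defined. Then

$$
m_r:=\min_i\int_{S_i}\hat\lambda_\infty^r>0,\qquad\eta_r:=\max_i\int_{\mathcal M}|\bar1_{S_i}-1_{S_i}|\,\hat\lambda_\infty^r\to0,
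$$

the latter by (3). Fix a region $S=S_i$ and consider

$$
f=1_S\,\bar\lambda_J^r,\qquad g=\bar1_S\,\hat\lambda_J^r,\qquad g_\infty=1_S\,\hat\lambda_\infty^r .
$$

The functions $f$ and $g$ have the same integral over each cell $Q$, namely $|S\cap Q|\,|Q|^{-1}\int_Q\hat\lambda_J^r$. Also $\|g-g_\infty\|_1\le e_r+\eta_r$, because $0\le\bar1_S\le1$. In particular $\int f=\int g>0$ for large $J$, so $\hat\lambda_J^{r+1}$ is defined. Lemma 3.1 and (1) now give

$$
\|\mathcal K\langle f\rangle-\mathcal K\langle g\rangle\|_1\le\omega(\delta_J),\qquad\|\mathcal K\langle g\rangle-\mathcal K\langle g_\infty\rangle\|_1\le\frac{2(e_r+\eta_r)}{m_r}.
$$

Adding these bounds and summing over the regions in (4), we obtain

$$
e_{r+1}\le\frac Nc\left\{\omega(\delta_J)+\frac{2(e_r+\eta_r)}{m_r}\right\}\longrightarrow0. \tag{6}
$$

*Part B.* If $f$ is integrable and positive almost everywhere, so is $\bar f$. For any such $f$, the function $Tf$ is defined and integrable, and it is positive at $x$ exactly when the integral in (5) is positive. Under (5) the claim follows by induction. If that integral vanishes at some $x$, then $Tf(x)=0$ whenever $Tf$ is defined. $\square$

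### 3.3 Uniform convergence and a rate

Corollary 3.1 of Fan et al. (2011) follows by reading the same proof in the supremum norm.

**Corollary 3.1.** *In Theorem 3.1A, if $K_h$ is continuous with compact support, then $\hat\lambda_J^r\to\hat\lambda_\infty^r$ uniformly on $\mathcal M$.*

**Proof:** Let $\omega_\infty(\delta)=\sup_{|t|\le\delta}\sup_z|K_h(z+t)-K_h(z)|$, which tends to zero with $\delta$. The coupling in Lemma 3.1 gives $|\mathcal Kp-\mathcal Kq|\le\omega_\infty(\delta_J)$ at every point. Moreover $|\mathcal K\phi|\le\|\phi\|_1\sup K_h$ for every integrable $\phi$. In place of (6) we therefore have

$$
\sup_{\mathcal M}|\hat\lambda_J^{r+1}-\hat\lambda_\infty^{r+1}|\le\frac Nc\left\{\omega_\infty(\delta_J)+\frac{2(e_r+\eta_r)}{m_r}\sup K_h\right\}\longrightarrow0.\qquad\square
$$

**Corollary 3.2.** *In Theorem 3.1, suppose that (5) holds and that every region is a union of cells of $\mathcal Q_J$. Then*

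$$
\|\hat\lambda_J^r-\hat\lambda_\infty^r\|_1\le C_r\,\omega(\delta_J),
$$

*where the constants $C_0=0$ and $C_{r+1}=(N/c)(1+2C_r/m_r)$ do not depend on the partition.*

**Proof:** All iterates are defined and $\eta_r=0$, so the bound follows from (6) by induction. $\square$

**Remark:** A Lipschitz kernel of compact support has $\omega(\delta)=O(\delta)$, and the uniform kernel on $[-h,h]$ has $\omega(\delta)\le\delta/h$. For these kernels the error in Corollary 3.2 is $O(\delta_J)$ at each fixed iteration, however rough the initial value may be.

## 4 Examples

### 4.1 An iterate that is not positive

Take $\mathcal M=[0,4]$, $\mathcal O=1$ and the uniform kernel on $[-1,1]$, so that $\Psi\ge1/2$. Suppose there is a single event, censored to $S_1=[0,1]$. From the first iteration onward, both algorithms return functions that vanish on $[2,4]$. Thus a symmetric kernel that is positive on its compact support need not keep the iterates in $\mathcal F_1$. Part A still applies, because the kernel is positive near the origin.

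This cannot happen when the regions with events cover $\mathcal M$, since $\Psi>0$ then implies (5).

### 4.2 Regions rounded to pixels

On a pixel map one may prefer to count each cell as wholly inside or wholly outside a region, as the zero-one weights in equation (9) of Fan et al. (2011) do. This replaces $S$ by a union of cells $S^J$ that includes the cells contained in $S$ and excludes those disjoint from it.

If the boundary of $S$ has volume zero, then $1_{S^J}\to1_S$ almost everywhere, however the remaining cells are assigned. The proof of part A then applies with $f=1_{S^J}\bar\lambda_J^r$ and $g=1_{S^J}\hat\lambda_J^r$, and with $1_{S^J}$ replacing $\bar1_S$ in $\eta_r$. For such regions the rounded algorithm therefore has the same limit.

## 5 Discussion

When the regions are unions of cells, the argument comes down to two statements. The update $T$ is continuous, by (1), and

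$$
\|T\bar f-Tf\|_1\le(N/c)\,\omega(\delta_J)
$$

for every $f$ in its domain, by Lemma 3.1. The only function whose regularity enters is the kernel. Because the second bound is uniform in $f$, it also shows that any fixed point of EMS on such a partition satisfies the local-EM fixed point equation to within $(N/c)\,\omega(\delta_J)$ in $\mathcal L^1$.

Like the original theorem, Theorem 3.1 concerns a fixed number of iterations of the locally constant update. It does not assert convergence as $r\to\infty$. We have not treated local polynomials of higher degree, or the iterate-dependent kernel of Proposition 4.1 in Fan et al. (2011).

## References

Betensky, R., Lindsey, J., Ryan, L., and Wand, M. (1999). Local EM estimation of the hazard function for interval-censored data. *Biometrics*, 55(1):238–245.

Braun, J., Duchesne, T., and Stafford, J. (2005). Local likelihood density estimation for interval censored data. *The Canadian Journal of Statistics*, 33(1):39–60.

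Crucinio, F. R., Doucet, A., and Johansen, A. M. (2020). A particle method for solving Fredholm equations of the first kind. arXiv:2009.09974.

Fan, C.-P. S., Stafford, J., and Brown, P. E. (2011). Local-EM and the EMS algorithm. *Journal of Computational and Graphical Statistics*, 20(3):750–766.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *The Annals of Statistics*, 41(1):370–400.

Royden, H. (1988). *Real Analysis*. Prentice-Hall.

Scott, D. W. and Sheather, S. J. (1985). Kernel density estimation with binned data. *Communications in Statistics – Theory and Methods*, 14(6):1353–1359.

Silverman, B., Jones, M., Wilson, J., and Nychka, D. (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. *Journal of the Royal Statistical Society, Series B*, 52(2):271–324.

## A Appendix

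### A.1 Proof of (3) for arbitrary measurable regions

This is needed only for a region that cuts through cells and has a boundary of positive volume. It amounts to the indicator case of the approximation lemma quoted by Fan et al. (2011), and we prove it directly.

By regularity of Lebesgue measure, choose a compact $C$ and an open $U$ with $C\subseteq S\subseteq U$ and $|U\setminus C|<\varepsilon$. Once $\delta_J<\operatorname{dist}(C,U^c)$, every cell $Q$ either lies in $U$ or misses $C$. In both cases

$$
\int_Q|\bar1_S-1_S|=\frac{2\,|Q\cap S|\,|Q\setminus S|}{|Q|}\le2\min\{|Q\cap S|,|Q\setminus S|\}\le2\,|Q\cap(U\setminus C)|.
$$

Summing over the cells shows that $\|\bar1_S-1_S\|_1\to0$. For any $t>0$, the integral in (3) is at most $t\|\bar1_S-1_S\|_1+\int_{\{\lambda>t\}}\lambda$. Let $J\to\infty$ and then $t\to\infty$. $\square$

### A.2 Existence of the iterates without (5)

Suppose that $K_h(z)>0$ whenever $|z|<\rho$, and let $f\ge0$ be integrable with $\int_{S_i}f>0$ for every $i$. It suffices to show that $\bar f$ and $Tf$ have the same property.

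Some cell $Q$ has $\int_{Q\cap S_i}f>0$. Then $\bar f>0$ on $Q\cap S_i$, which has positive volume. Likewise some set $B\subseteq S_i$ of diameter less than $\rho$ has $\int_Bf>0$. Then $Tf>0$ on $B$, which also has positive volume. Hence both algorithms are defined for all $r$ and $J$. $\square$
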